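# Sharp Pass Bounds for Gradient Multi-Normalization by Equivariant Row and Column Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

SinkGD (Scetbon et al., 2025) normalizes the rows and columns of an $m\times n$ gradient, $m\le n$, a few times. This is a cheap substitute for maximizing the alignment with the gradient under row-wise and column-wise $\ell_2$ constraints. We determine how well that problem can be solved in $k$ passes. We consider all deterministic schemes in which, at each pass, the rows and columns update states of unbounded size in parallel, without access to their indices. The best worst-case approximation factor of such a scheme lies between $q/24$ and $2\sqrt2\,q$, where
$$q=m^{1/(2^{k+2}-2)},$$
for all $k$, $m$ and $n$. The lower bound comes from an explicit recursive matrix, and the upper bound from an additive scaling rule that costs $\mathcal O(mn)$ per pass. For every fixed $\varepsilon\le 1/2$, a $(1-\varepsilon)$-optimal, exactly multi-normalized update takes $\log_2\log_2m+\mathcal O_\varepsilon(1)$ passes in this model, and no fewer. By contrast, on $n\times n$ matrices the worst-case factor of SinkGD with $L$ Sinkhorn iterations lies between $(n-1)^L$ and $n^L$. These bounds carry over to the iteration complexity of deterministic stateless optimizers on smooth nonconvex losses.

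## 1. Introduction

Stateless optimizers save memory by transforming each gradient on its own. Scetbon et al. (2025) proposed to choose the update that is best aligned with the gradient among those normalized in several norms at once. For the row-wise and column-wise $\ell_2$ norms, their alternating scheme is a form of Sinkhorn's algorithm. The resulting optimizer, SinkGD, needs only a few passes of row and column reductions, and it performs well in LLaMA pre-training.

Their analysis concerns the normalization of the output and leaves its alignment open. This raises two questions. How much alignment does SinkGD lose? And how much must any method lose if it is limited to the same kind of passes?

**Contributions.** We answer both questions in the worst case, for the deterministic, index-free schemes of Section 2.2.

- **The limit of row-column passes.**
  1. The best approximation factor with $k$ passes is $\Theta(m^{1/(2^{k+2}-2)})$, with absolute constants (Theorem 3.1). The exponents for $k=0,1,2,3$ are $\frac12,\frac16,\frac1{14},\frac1{30}$.
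  2. On square matrices, the factor of SinkGD lies between $(n-1)^L$ and $n^L$ (Theorem 3.7). Additional Sinkhorn iterations thus make the worst case worse.
- **An optimal procedure.**
  1. Dividing each entry by the *sum* of a row scale and a column scale, with clipping and a suitable schedule, attains the optimal order (Theorem 4.1).
  2. For $\varepsilon\le1/2$, the number of passes needed for a $(1-\varepsilon)$-optimal multi-normalized update is between $\log_2\log_2m-5$ and $\log_2\log_2m+26/\varepsilon+3$ (Theorem 4.2).
  3. With exact gradients and no function values, the best stateless $k$-pass optimizer pays a factor $\Theta(m^{1/(2^{k+1}-1)})$ in iteration complexity on smooth nonconvex losses (Theorem 5.1).

### 1.1 Related Work

**Composed Normalizations.** Bernstein & Newhouse (2024) view gradient normalization as steepest descent in a norm. Closest to our question, Kim et al. (2026) prove that alternating row and column normalization is not an exact linear optimization oracle for any fixed set when $m,n\ge5$. They also introduce approximate oracles, and bound the approximation factor of particular compositions of row normalization and whitening. Zhang & Lin (2026) prove a tight dimension-dependent iteration bound for NorMuon, and Theorem 5.1 adapts their hard function. These results concern individual algorithms, whereas Theorem 3.1 optimizes over a whole class.

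**Local Algorithms.** In the variables $Z_{ij}^2$, our problem is a fractional matching problem with square-root utilities, a case of $\alpha$-fair packing. The distributed algorithms of Marašević et al. (2016) and Diakonikolas et al. (2018) solve general $\alpha$-fair packing in polylogarithmically many rounds.

For *linear* utilities and maximum degree $d$, Kuhn et al. (2016) prove that $k$ rounds lose a factor $\Omega(d^{1/(k+1)}/k)$. We borrow their idea of hiding a valuable matching among decoys, and their use of high-girth covers. Their bound does not transfer to square-root utilities, for which the decoys themselves carry value and the true rate is doubly exponential. A $\log\log$ pass bound is also known for linear matching in dynamic streams (Assadi et al., 2025), where the limited resource is memory.

**Message Passing.** The schemes we study can distinguish only what color refinement distinguishes, as is well known for message-passing networks (Morris et al., 2019; Xu et al., 2019). Our task is to find a matrix on which this limitation is as costly as possible.

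## 2. Background

### 2.1 From Multi-Normalization to Steepest Descent

Throughout, $2\le m\le n$. The norms of SinkGD are
$$g_1(Z)=\frac{\max_i\|Z_{i,:}\|_2}{\sqrt n},\qquad g_2(Z)=\frac{\max_j\|Z_{:,j}\|_2}{\sqrt m}.$$
Let $g=\max(g_1,g_2)$, with dual norm
$$g^*(G)=\max\{\langle G,Z\rangle: g(Z)\le1\}.\tag{1}$$
Problem (1) defines steepest descent for $g$. It is the convex relaxation of the multi-normalization problem of Scetbon et al. (2025), and for these two norms the relaxation is tight (Appendix A.7, Step 3). We call $Z$ *exactly multi-normalized* if every row has norm $\sqrt n$ and every column has norm $\sqrt m$.

The *loss* of a direction $Z$ for a gradient $G\neq0$ is
$$\rho(G,Z)=\frac{g^*(G)\,g(Z)}{\langle G,Z\rangle}\ge1,$$
with $\rho=\infty$ if $\langle G,Z\rangle\le0$. It does not depend on the scale of $Z$.

SinkGD uses the direction $\texttt{SR-Sinkhorn}(G,L)$. Starting from $G$, this procedure rescales the rows to norm $\sqrt n$ and then the columns to norm $\sqrt m$, and does so $L$ times.

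### 2.2 Row-Column Schemes

**Notations.** A *line* is a row or a column. Two lines are *parallel* if both are rows or both are columns. We write $\{\!\{\cdot\}\!\}$ for multisets.

A *$k$-pass scheme* gives each row a state $x_i^t$ and each column a state $y_j^t$. Parallel lines start in the same state. For $t=1,\dots,k$,
$$x_i^t=\varphi_t\big(x_i^{t-1},\{\!\{(G_{ij},y_j^{t-1})\}\!\}_j\big),\qquad y_j^t=\psi_t\big(y_j^{t-1},\{\!\{(G_{ij},x_i^{t-1})\}\!\}_i\big).$$
The output is $Z_{ij}=\chi(G_{ij},x_i^k,y_j^k)$. The state spaces and maps are arbitrary. The maps may also depend on $m$ and $n$, and on *global statistics*, meaning the multisets of current row states and column states.

The class contains sign descent ($k=0$), row normalization ($k=1$), SR-Sinkhorn ($k=2L$), and row-column message-passing networks of depth $k$. It does not contain whitening, or sequential sweeps in which each row sees the result of the previous one. Some restriction on indices is necessary, since with indices the states would encode the whole matrix after one pass.

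We write $\rho_k(m,n)$ for the infimum, over $k$-pass schemes, of the worst-case loss $\sup_{G\ne0}\rho(G,Z)$.

## 3. The Limits of Row-Column Multi-Normalization

Our main result determines $\rho_k$ up to an absolute constant.

**Theorem 3.1.** *For all $k\ge0$ and $2\le m\le n$, with $q=m^{1/(2^{k+2}-2)}$,*
$$\frac q{24}\le\rho_k(m,n)\le2\sqrt2\,q.$$

The upper bound follows from Theorem 4.1. We now build the gradient for the lower bound.

### 3.1 A Hard Gradient

Since $\rho\ge1$, we may assume $q\ge24$. Let $p$ be the largest even integer with $p\le q$, and set
$$N_j=4^{-j-1}p^{2^{j+2}-2},\qquad M_j=\frac{N_j}{N_{j-1}}=\frac{p^{2^{j+1}}}4\ge4^j.$$

We construct $0/1$ matrices $H_0,\dots,H_k$. All columns of $H_j$ have the same sum $D_j$. Its rows are either *light*, with sum $D_{j-1}$, or *heavy*, with sum $D_{j+1}$. The first matrix is
$$H_0=\begin{pmatrix}I_{N_0}&0\\0&\mathbf 1_{N_0}^\top\end{pmatrix},$$
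whose last row is the only heavy one. Thus $D_{-1}=D_0=1$ and $D_1=N_0$. To obtain $H_j$ from $H_{j-1}$:

1. Place $M_j$ copies of $H_{j-1}$ along the diagonal.
2. Append $D_j-D_{j-2}$ columns, each equal to the indicator of the light rows. Every row now has sum $D_j$.
3. Transpose. The appended lines are the heavy rows of $H_j$, and $D_{j+1}$ denotes their common sum.

Step 2 hides the difference between light and heavy rows for one more pass. It also adds ones from which a scheme can collect alignment. However, a line with $D_{j+1}$ ones yields only about $\sqrt{D_{j+1}}$, so this gain is small when $D_{j+1}\approx(pD_j)^2$. The repeated squaring is the source of the exponent.

**Lemma 3.2.** *The construction is well defined. The matrix $H_j$ has at most $3N_j$ rows and at most $3N_j$ columns. Its copies of $I_{N_0}$ provide $N_j$ ones in distinct light rows and distinct columns.*

Since $3N_k\le m$, we can pad $H_k$ with zeros to an $m\times m$ matrix $K$. With $c=\lfloor n/m\rfloor$ copies of $K$, let
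$$G=\begin{pmatrix}K&\cdots&K&0\end{pmatrix}\in\mathbb R^{m\times n}.$$
Call the ones that lie in copies of $H_0$ the *core entries*. Let $\mathcal S$ be the subspace of matrices that are constant on the core entries.

**Lemma 3.3.** *On any positive multiple of $G$, the output of every $k$-pass scheme lies in $\mathcal S$.*

**Lemma 3.4.** *Every $Z\in\mathcal S$ satisfies $\langle G,Z\rangle\le\frac{24}q\,g^*(G)\,g(Z)$.*

Together these lemmas give the lower bound in Theorem 3.1.

**Remark 3.5.** The matrix $G$ has many equal entries. If the output of a scheme is nonzero and continuous at $G$, its loss exceeds $q/25$ on a whole neighborhood of $G$. Ties therefore play no special role for continuous schemes.

Breaking ties at random does not help either, provided that information travels only along nonzero entries.

**Proposition 3.6.** *Consider schemes in which the initial states are i.i.d. random labels, the multisets range only over nonzero entries, global statistics are not used, and the output always satisfies $g(Z)\le1$. Let $d$ be an integer with $q_d=d^{1/(2^{k+2}-2)}\ge24$. There is a square $0/1$ matrix $G\neq0$, with at most $d$ ones per line, on which every such $k$-pass scheme has $\mathbb E\langle G,Z\rangle\le24\,g^*(G)/q_d$.*

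### 3.2 On the Loss of SR-Sinkhorn

**Theorem 3.7.** *Let $m=n\ge2$ and $L\ge1$. Taking the supremum over matrices $G$ without zero entries,*
$$(n-1)^L<\Big(\sum_{s=0}^{2L}(n-1)^s\Big)^{1/2}\le\sup_G\rho\big(G,\texttt{SR-Sinkhorn}(G,L)\big)\le n^L.$$

The example has one dominant entry, which each normalization shrinks further. It perturbs a zero pattern in which that entry lies on no positive diagonal, the classical obstruction to exact scaling (Sinkhorn & Knopp, 1967).

**Remark 3.8.** SinkGD is run with $L=5$, so its worst-case loss is at least $(n-1)^5$. With the same ten passes, the optimal loss is below $3$ for all $n\le2^{300}$.

## 4. Additive Scaling: an Optimal Procedure

Algorithm 1 keeps a scale $a_i$ for each row and a scale $b_j$ for each column. The scales only increase. They enforce a decreasing sequence of norm budgets,
$$R_t=2^{k-t+1/2}\,q^{2^{k-t+1}-1},\qquad 0\le t\le k,$$
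where $q$ is as in Theorem 3.1.

> **Algorithm 1: $\texttt{AddNorm}(G,k)$**
>
> Initialize $a^0=0$, $b^0=0$ and $Z^0=\sqrt m\,\operatorname{sign}(G)$.
>
> For $t=1,\dots,k$:
> $$a_i^t=a_i^{t-1}+\frac1{nR_t^2}\sum_jG_{ij}Z_{ij}^{t-1},\qquad b_j^t=b_j^{t-1}+\frac1{mR_t^2}\sum_iG_{ij}Z_{ij}^{t-1},$$
> $$Z_{ij}^t=\frac{G_{ij}}{\max\{|G_{ij}|/\sqrt m,\ a_i^t+b_j^t\}}\qquad(\text{with }0/0=0).$$
>
> Return $X=Z^k+\sum_{t=1}^kZ^{t-1}/(2R_t^2)$.

Each pass takes the row and column sums of a single matrix. Since a line can store its $k$ successive scales, this is a $k$-pass scheme. It uses no global statistics and keeps nothing between optimization steps.

**Theorem 4.1.** *For every $G$, the output of Algorithm 1 satisfies $\langle G,X\rangle\ge g^*(G)$ and $g(X)\le2\sqrt2\,q$.*

For example, three passes give a loss of at most $4$ whenever $m\le2^{15}$.

The scales also supply a preconditioner under which problem (1) can be solved at a dimension-free rate.

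**Theorem 4.2.** *Let $0<\varepsilon\le1/2$. There is a scheme with at most $\lceil\log_2\log_2m\rceil+26/\varepsilon+2$ passes whose output $X$ is, for every $G\ne0$, exactly multi-normalized and satisfies*
$$\langle G,X\rangle\ge(1-\varepsilon)\,g^*(G).$$
*Every scheme with this guarantee uses at least $\log_2\log_2m-5$ passes.*

The additional passes solve one scalar equation per line, and the last one uses a global sum. We do not claim that the dependence on $\varepsilon$ is optimal.

## 5. Consequences for Stateless Optimizers

Let $\mathcal F$ be the class of differentiable functions $f$ on $\mathbb R^{m\times n}$ such that
$$g^*(\nabla f(W)-\nabla f(W'))\le\beta\,g(W-W'),\qquad f(0)-\inf f\le\Delta.$$
A *stateless $k$-pass optimizer* starts at $W_0=0$ and sets $W_{t+1}=W_t-\eta_tX_t$, where $X_t$ is the output of a $k$-pass scheme on $\nabla f(W_t)$. The scheme and the step size $\eta_t\in\mathbb R$ may be chosen by any deterministic rule from the gradients seen so far. An iterate is *$\tau$-stationary* if $g^*(\nabla f(W_t))\le\tau$.

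**Theorem 5.1.** *Assume $\beta\Delta\ge32\tau^2>0$, and let $q$ be as in Theorem 3.1.*

1. *With Algorithm 1 and suitable step sizes, for every $f\in\mathcal F$, a $\tau$-stationary iterate is reached within $16q^2\beta\Delta/\tau^2$ steps.*
2. *For every stateless $k$-pass optimizer, there is $f\in\mathcal F$ for which none of the first $\lfloor r^2\beta\Delta/(16\tau^2)\rfloor$ iterates is $\tau$-stationary, where $r=\max(1,q/24)$.*
3. *For SinkGD with $m=n$ and any such step-size rule, statement 2 holds with $r=(n-1)^L$.*

**Conclusion.** Within the row-column model, each pass reduces the exponent of the optimal loss by about half, and $\log_2\log_2m$ passes are needed and suffice, up to an additive constant, for any fixed accuracy. SinkGD is far from this limit, and additive scaling attains it.

These are worst-case statements. They do not conflict with the reported training results, and we have not tested Algorithm 1 in training. The lower bound of Theorem 3.1 is asymptotic, as it is informative only when $q>24$. It remains open whether schemes that use indices and dense communication, but have small states, can do better.

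## References

- Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- Assadi, S., Behnezhad, S., Konrad, C., Naidu, K., and Sundaresan, J. Settling the pass complexity of approximate matchings in dynamic graph streams. SODA, 2025.
- Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.
- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Bernstein, J. and Newhouse, L. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- Diakonikolas, J., Fazel, M., and Orecchia, L. Fair packing and covering on a relative scale. arXiv:1808.02517, 2018.
- Kim, S., Ozkara, K., and Park, Y. Optimizing large language models with chained LMOs. arXiv:2610.10975, 2026.
- Kuhn, F., Moscibroda, T., and Wattenhofer, R. Local computation: Lower and upper bounds. *J. ACM*, 2016.
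- Marašević, J., Stein, C., and Zussman, G. A fast distributed stateless algorithm for α-fair packing problems. ICALP, 2016.
- Morris, C. et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
- Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Scetbon, M., Ma, C., Gong, W., and Meeds, E. Gradient multi-normalization for stateless and scalable LLM training. arXiv:2502.06742, 2025.
- Sinkhorn, R. and Knopp, P. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.*, 1967.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Zhang, J. and Lin, T. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Let $s_j$ be the larger dimension of $H_j$. We show by induction that the identity entries are placed as stated, that $D_{j+1}>D_{j-1}$, and that
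$$s_j\le2N_j\prod_{i=1}^j(1+1/M_i)\le2e^{1/3}N_j<3N_j.$$
All three claims hold for $j=0$.

Assume them for $j-1$. Step 2 appends a positive number of columns, at most $D_j\le s_{j-1}$. Hence $s_j\le(M_j+1)s_{j-1}$, which gives the size bound.

The $M_j$ copies contain $N_j$ identity entries in distinct rows and columns. The old columns become the light rows of $H_j$, so the claim on the identity entries persists.

Before transposition these entries lie in $N_j$ distinct light rows. Therefore
$$D_{j+1}\ge N_j\ge4N_{j-1}>s_{j-1}\ge D_{j-1}.\qquad\square$$

### A.2 Proof of Lemma 3.3

The matrix $H_k$ contains $N_k/N_j$ copies of $H_j$, all with the same orientation. Say that a line has *level* $j\ge1$ if it is a heavy row of a copy of $H_j$. All other lines belong to copies of $H_0$ and have level $0$. The submatrix on the lines of level at most $j$ is block diagonal, and its blocks are the copies of $H_j$. The nonzero lines of $G$ inherit these levels.

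**Symmetry.** By induction on the passes, a permutation of rows and columns that preserves $G$ also preserves the states. The following permutations preserve $G$:

- permuting the heavy rows of one copy of $H_j$;
- permuting the copies of $H_{j-1}$ inside one copy of $H_j$;
- permuting the $c$ blocks, the zero rows, or the zero columns.

For the first two, the permutation is applied in all $c$ blocks. It extends to the higher levels because it preserves the set of light rows at every stage. These permutations act transitively on the lines of each level $j\ge1$. So at all times the lines of a given level $j\ge1$ share one state, and so do parallel zero lines.

**Claim.** *After $t\le k$ passes, parallel lines of level at most $k-t$ share one state.*

This holds for $t=0$. Let $t\ge1$, put $J=k-t+1$, and let $u$ be a line of level at most $J-1$. Divide the lines perpendicular to $u$ into groups: those of level at most $J$, those of level $j$ for each $j>J$, and the zero lines. After $t-1$ passes each group has a single state, by induction and symmetry.

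It therefore suffices to show that the number of ones of $u$ in each group depends only on whether $u$ is a row or a column. The same then holds for the number of zeros. We count in $H_k$; for a row of $G$ the counts are multiplied by $c$.

- *Levels at most $J$.* In its copy of $H_J$, the line $u$ is a column or a light row, according to its orientation. The count is $D_J$ or $D_{J-1}$ respectively.
- *Level $j>J$.* If this group is nonempty, then $u$ is a row of a copy of $H_{j-1}$. It is light, because its level is at most $j-2$. The count is $D_j-D_{j-2}$.
- *Zero lines.* The count is $0$.

Parallel lines of level at most $J-1$ thus have the same old state and receive the same multiset, which proves the claim.

At $t=k$, all rows of level $0$ share one state, and so do all columns of level $0$. Hence all core entries receive the same output. Multiplying $G$ by a positive number changes nothing in the argument. $\square$

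### A.3 Proof of Lemma 3.4

Let $Y$ have the shape of $H_k$, be constant on the core entries, and have all lines of norm at most $1$. We first show that
$$\langle H_k,Y\rangle\le(4+6\sqrt3)\,N_k/p.\tag{2}$$

There are $2N_k$ core entries, and some line contains $N_0$ of them. Their common value is therefore at most $N_0^{-1/2}=2/p$, and they contribute at most $4N_k/p$.

Every other one lies in a heavy row of a copy of $H_j$, for some $j\ge1$. For each $j$ there are at most $D_jN_k/N_j$ such rows, and each contributes at most $\sqrt{D_{j+1}}$ by Cauchy–Schwarz. Lemma 3.2 gives $D_j\le3N_{j-1}$ and $D_{j+1}\le3N_j$. So level $j$ contributes at most
$$3\sqrt3\,N_k\frac{N_{j-1}}{\sqrt{N_j}}=3\sqrt3\,N_k\frac{2^{1-j}}p.$$
Summing over $j\ge1$ proves (2).

Now let $Z\in\mathcal S$ with $g(Z)\le1$. Let $\bar Z$ be the average of its $c$ blocks, restricted to the positions of $H_k$. By convexity, the columns of $\bar Z$ have squared norm at most $m$, and its rows have squared norm at most $n/c\le2m$. Applying (2) to $\bar Z/\sqrt{2m}$ gives
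$$\langle G,Z\rangle=c\,\langle H_k,\bar Z\rangle\le21\,c\sqrt m\,N_k/p.$$

On the other hand, the matrix equal to $\sqrt m$ on all identity entries of $G$, and zero elsewhere, is feasible for (1). Hence $g^*(G)\ge c\sqrt m\,N_k$. Finally $p\ge q-2\ge7q/8$, so $21/p\le24/q$. $\square$

### A.4 Proof of Proposition 3.6

Build $H_k$ with $d$ in place of $m$, and view it as a bipartite graph. Every finite graph has finite covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Take an $\ell$-fold cover of girth greater than $2k+2$. Let $G$ be its biadjacency matrix, padded with zeros to size $n\times n$.

The output on an edge depends only on the labeled trees of depth $k$ that hang from its two endpoints. Without labels, these are trees of non-backtracking walks in $H_k$.

Let $c_t(u)$ be the state of a line $u$ of $H_k$ under the deterministic scheme that records everything it receives. We claim that the depth-$t$ tree hanging from $u$, away from a neighbor $v$, is determined by $c_t(u)$ and $c_t(v)$. Indeed, these two states determine $c_{t-1}(u)$ and the multiset of states $c_{t-1}(w)$ of the neighbors $w\neq v$ of $u$, and induction applies.

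By the claim in A.2, whose proof applies equally to $H_k$, all edges above core entries have isomorphic pairs of trees. Since the labels are i.i.d., $\mathbb EZ$ is constant on these edges.

Average $\mathbb EZ$ over the $\ell$ edges above each one of $H_k$. By convexity, the resulting matrix has lines of norm at most $\sqrt n$. Then (2) gives
$$\mathbb E\langle G,Z\rangle\le(4+6\sqrt3)\,\ell\sqrt n\,N_k/p.$$
The lifted identity entries give $g^*(G)\ge\ell\sqrt n\,N_k$, and the result follows from $p\ge 7q_d/8$. $\square$

### A.5 Proof of Theorem 3.7

The loss is unchanged if we normalize lines to norm $1$ and replace $g$ by $\nu=\sqrt n\,g$, the largest norm of a line. Let $X_s$ be the matrix after $s$ normalizations, so that the output is $X_{2L}$.

**Upper bound.** We have $\langle G,X_1\rangle=\sum_i\|G_{i,:}\|_2\ge\nu^*(G)$. For $s\ge1$, the entries of $X_s$ have modulus at most $1$ and the signs of $G$. Each further normalization therefore divides every entry by at most $\sqrt n$. It follows that
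$$\langle G,X_{2L}\rangle\ge n^{-(2L-1)/2}\,\nu^*(G).$$
Since $\nu(X_{2L})\le\sqrt n$, the loss is at most $n^L$.

**Lower bound.** Take $G_{11}=1$, $G_{1j}=G_{i1}=\delta$ and $G_{ij}=\delta^3$ for $i,j\ge2$, and let $\delta\to0$. The first row of $X_1$ is proportional to $(1,\delta,\dots,\delta)$, and the others are proportional to $(1,\delta^2,\dots,\delta^2)$. So $X_2$ tends to the matrix whose first column is $n^{-1/2}\mathbf 1$ and whose other columns are $e_1$.

This limit has no zero line, so all later normalizations are continuous there. Let $1/u_s$ be the limit of $(X_s)_{11}^2$. Then $u_1=1$ and $u_2=n$.

In the limit, after a column step, the other entries of the first row equal $1$. After a row step, the other entries of the first column equal $1$. In both cases the next step gives $u_{s+1}=1+(n-1)u_s$. Hence $u_s=\sum_{i<s}(n-1)^i$.

We have $\nu^*(G)\to1$ and $\langle G,X_{2L}\rangle\to u_{2L}^{-1/2}$. The squared norm of the first row of $X_{2L}$ tends to $n-1+1/u_{2L}$. Therefore
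$$\liminf_{\delta\to0}\rho(G,X_{2L})^2\ge1+(n-1)u_{2L}=u_{2L+1}.\qquad\square$$

### A.6 Proof of Theorem 4.1

On the support of $G$, let
$$\lambda_{ij}^t=\max\{|G_{ij}|/\sqrt m,\ a_i^t+b_j^t\},$$
so that $Z_{ij}^t=G_{ij}/\lambda_{ij}^t$ for all $t\ge0$. The products $G_{ij}Z_{ij}^t$ are nonnegative, so the scales are nondecreasing in $t$. Consequently these products are nonincreasing in $t$.

**Norm.** We have $g(Z^0)\le\sqrt m\le R_0$. For $t\ge1$ and a nonzero row $i$, summing over the support gives
$$\sum_j(Z_{ij}^t)^2=\sum_j\frac{G_{ij}Z_{ij}^t}{\lambda_{ij}^t}\le\frac1{a_i^t}\sum_jG_{ij}Z_{ij}^{t-1}\le nR_t^2.$$
The same argument applies to columns, so $g(Z^t)\le R_t$.

By the choice of the budgets, $R_k=\sqrt2\,q$ and $R_{t-1}/(2R_t^2)=2^{-(k-t)-1/2}q$. Hence
$$\sum_{t=1}^k\frac{R_{t-1}}{2R_t^2}\le\sqrt2\,q,\tag{3}$$
and $g(X)\le2\sqrt2\,q$.

**Alignment.** Let $g(Y)\le1$, so that $|Y_{ij}|\le\sqrt m$. We claim that
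$$G_{ij}Y_{ij}\le G_{ij}Z_{ij}^k+\tfrac14(a_i^k+b_j^k)Y_{ij}^2.$$
This is trivial if $G_{ij}=0$. If $\lambda_{ij}^k=|G_{ij}|/\sqrt m$, then $G_{ij}Z_{ij}^k=\sqrt m\,|G_{ij}|$ and the claim follows. Otherwise it is the inequality $wy\le w^2/\lambda+\lambda y^2/4$.

The constraints on $Y$ and the update rule give
$$\sum_{i,j}(a_i^k+b_j^k)Y_{ij}^2\le n\sum_ia_i^k+m\sum_jb_j^k=\sum_{t=1}^k\frac{2\langle G,Z^{t-1}\rangle}{R_t^2}.\tag{4}$$
Summing the claim over all entries yields
$$\langle G,Y\rangle\le\langle G,Z^k\rangle+\sum_{t=1}^k\frac{\langle G,Z^{t-1}\rangle}{2R_t^2}=\langle G,X\rangle.\qquad\square$$

### A.7 Proof of Theorem 4.2

The guarantee implies a loss of at most $2$. Theorem 3.1 then forces $q\le48$, so $2^{k+2}\ge\frac18\log_2m$. This is the lower bound. For the upper bound, write $\gamma=g^*(G)$.

**Step 1: a preconditioner.** Run Algorithm 1 with $k=\lceil\log_2\log_2m\rceil$, so that $q\le\sqrt2$, and put $\lambda=\lambda^k$. Let $E$ be the space of matrices supported on the support of $G$, with the Euclidean norm $\|U\|_\lambda^2=\sum\lambda_{ij}U_{ij}^2$.

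First, $\sum G_{ij}^2/\lambda_{ij}=\langle G,Z^k\rangle\le R_k\gamma\le2\gamma$. By Cauchy–Schwarz,
$$\langle G,U\rangle\le\sqrt{2\gamma}\,\|U\|_\lambda\qquad(U\in E).\tag{5}$$

Second, let $Y\in E$ with $g(Y)\le1$. By (3) and $\langle G,Z^{t-1}\rangle\le R_{t-1}\gamma$, the right side of (4) is at most $4\sqrt2\,q\gamma\le8\gamma$. Also $\sum|G_{ij}|Y_{ij}^2/\sqrt m\le\sum|G_{ij}Y_{ij}|\le\gamma$. Hence
$$\|Y\|_\lambda\le3\sqrt\gamma.\tag{6}$$

**Step 2: smoothing and acceleration.** We use the smoothing technique of Nesterov (2005). Let $B_1,B_2$ be the unit balls of $g_1,g_2$ in $E$, and let $\Pi_1,\Pi_2$ be the projections onto them in $\|\cdot\|_\lambda$. By the optimality conditions,
$$(\Pi_2U)_{ij}=\frac{\lambda_{ij}}{\lambda_{ij}+\mu_j}U_{ij},$$
where $\mu_j\ge0$ is the least value that makes column $j$ feasible. The formula for $\Pi_1$ is analogous. Each projection takes one pass and shrinks all entries. In particular, $\Pi_2$ maps $B_1$ into $B_1\cap B_2$.

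Put $\kappa=2/\varepsilon$ and
$$F(U)=\tfrac\kappa2\|U-\Pi_2U\|_\lambda^2-\langle G,U\rangle.$$
This function is convex and $\kappa$-smooth for $\|\cdot\|_\lambda$. For $U\in B_1$, with $\delta=\|U-\Pi_2U\|_\lambda$, inequality (5) gives
$$-F(U)\le\langle G,\Pi_2U\rangle+\sqrt{2\gamma}\,\delta-\tfrac\kappa2\delta^2\le\langle G,\Pi_2U\rangle+\tfrac\varepsilon2\gamma.\tag{7}$$

Let $U^*$ minimize $F$ on $B_1$. Comparing with a maximizer of (1) in $E$ shows that $-F(U^*)\ge\gamma$. Since $\langle G,\Pi_2U^*\rangle\le\gamma$, the first inequality in (7) forces $\delta\le2\sqrt{2\gamma}/\kappa\le\sqrt{2\gamma}$ at $U^*$. Applying (6) to $\Pi_2U^*$ gives
$$\|U^*\|_\lambda^2\le(3+\sqrt2)^2\gamma\le20\gamma.$$

We now use FISTA (Beck & Teboulle, 2009; Beck, 2017, Theorem 10.34). For a convex $\kappa$-smooth function on a Euclidean space, minimized over a closed convex set starting from $0$, its $T$-th iterate is feasible and satisfies
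$$F(U_T)-F(U^*)\le\frac{2\kappa\|U^*\|_\lambda^2}{(T+1)^2}.$$
Each iteration consists of a projected gradient step and an extrapolation with data-independent coefficients. Here the step is $U\mapsto\Pi_1(\Pi_2U+Z^k/\kappa)$, which takes two passes. If the lines store their scales and multipliers, every entry of every iterate is a function of $G_{ij}$ and the two states. So the method is a row-column scheme.

For $T=\lfloor13/\varepsilon\rfloor$ the error is at most $80\varepsilon\gamma/169\le\varepsilon\gamma/2$. By (7), the matrix $V=\Pi_2U_T$ satisfies $g(V)\le1$ and $\langle G,V\rangle\ge(1-\varepsilon)\gamma$.

**Step 3: exact normalization.** We apply the rank-one correction of Altschuler et al. (2017) to the squared entries. One pass computes the deficits $r_i=n-\|V_{i,:}\|_2^2\ge0$ and $s_j=m-\|V_{:,j}\|_2^2\ge0$. Both families have the same sum $\sigma$.

If $\sigma=0$, return $V$. Otherwise return
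$$X_{ij}=\pm\sqrt{V_{ij}^2+r_is_j/\sigma},$$
with the sign of $G_{ij}$, taken positive when $G_{ij}=0$. Then $X$ is exactly multi-normalized and $\langle G,X\rangle\ge\langle G,V\rangle$. The total number of passes is $k+2T+2$. $\square$

### A.8 Proof of Theorem 5.1

**Statement 1.** Take $\eta_t=\langle\nabla f(W_t),X_t\rangle/(\beta g(X_t)^2)$. By smoothness and Theorem 4.1, the step decreases $f$ by at least
$$\frac{\langle\nabla f(W_t),X_t\rangle^2}{2\beta g(X_t)^2}\ge\frac{g^*(\nabla f(W_t))^2}{16\beta q^2}.$$
The total decrease is at most $\Delta$, which gives the bound.

**Statements 2 and 3.** In both cases we have a matrix $G$, scaled so that $g^*(G)=2\tau$, and a subspace $\mathcal S$ with two properties:

- $\langle G,Z\rangle\le2\tau g(Z)/r$ for all $Z\in\mathcal S$;
- the iterates stay in $\mathcal S$ as long as every observed gradient is $G$.

For statement 2, use Lemmas 3.3 and 3.4, or take the whole space if $q<24$. For statement 3, use the matrix of A.5 with small $\delta$, and the line spanned by its SR-Sinkhorn direction.

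Let $T=\lfloor r^2\beta\Delta/(16\tau^2)\rfloor$, and let $W_0,\dots,W_{T-1}$ be the iterates produced when all gradients equal $G$. By the Hahn–Banach theorem, there is a matrix $A$ with $g^*(A)\le2\tau/r$ such that $\langle A,\cdot\rangle=\langle G,\cdot\rangle$ on $\mathcal S$. Then $B=G-A$ is orthogonal to $\mathcal S$, and $g^*(B)\le4\tau$.

Following the one-dimensional construction of Zhang & Lin (2026), define $f(W)=\phi(\langle B,W\rangle)+\psi(\langle A,W\rangle)$ by
$$\phi'(s)=\Big(1-\frac{|s|}{w_1}\Big)_+,\qquad\psi'(s)=\max_{t<T}\Big(1-\frac{|s-\langle A,W_t\rangle|}{w_2}\Big)_+,$$
where $w_1=32\tau^2/\beta$ and $w_2=8\tau^2/(\beta r^2)$.

The smoothness constant of $f$ is at most $g^*(B)^2/w_1+g^*(A)^2/w_2\le\beta$. Moreover, $f(0)-\inf f\le w_1/2+Tw_2\le\Delta$. Hence $f\in\mathcal F$.

Finally, $\nabla f(W_t)=B+A=G$ for all $t<T$. The optimizer therefore produces exactly these iterates on $f$, and each of them has $g^*(\nabla f(W_t))=2\tau>\tau$. $\square$
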